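\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{pb}{Problem}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\Hi}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\mm}{\mathsf{m}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\argmin}{argmin}

\title{An Exact Ergodic Theorem for Generalized Forward-Backward Splitting with Penalization}
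\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalized forward-backward penalty method of Nimana and Petrot solves monotone inclusions constrained to the zero set of a cocoercive operator. One particular weighted average of its iterates is known to converge weakly to a solution. We give an exact criterion for an averaging scheme to have this property: the Fourier transforms of its weights, placed at the partial sums of the step sizes, must tend to zero at every nonzero frequency. The criterion is necessary already in the plane. Under the original hypotheses it is sufficient in finite dimension. It is sufficient in every Hilbert space if the weights are dominated by slowly varying ones, or if the Fitzpatrick summability condition holds uniformly on bounded sets. This uniformity is automatic for affine penalty operators, for polyhedral constraints and under quadratic growth. We also show that the Fitzpatrick condition and the square summability of the steps can both be deleted for uniquely solvable problems in finite dimension. For hierarchical convex minimization in Hilbert space, the iterates converge weakly without averaging.

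\medskip
\noindent\textbf{Keywords} Monotone inclusion $\cdot$ penalization $\cdot$ forward-backward algorithm $\cdot$ nonlinear ergodic theorem $\cdot$ hierarchical optimization

\noindent\textbf{Mathematics Subject Classification} 47H05 $\cdot$ 47H25 $\cdot$ 65K05 $\cdot$ 90C25
\end{abstract}

\section{Introduction}

Throughout, $\Hi$ is a real Hilbert space and $m\ge1$ is an integer. A model for the problems studied here is the hierarchical problem
\[
\text{minimize }\ \sum_{i=1}^m f_i(x)\qquad\text{subject to }\ x\in\argmin g,
\]
with convex functions $f_i$ and a smooth convex function $g$. The proximal map of the whole sum and the projection onto $\argmin g$ may both be out of reach. One can avoid them by processing the $f_i$ one at a time and by taking gradient steps on a growing multiple of $g$. The optimality condition of this problem is an instance of the following inclusion.

\begin{pb}[Monotone Inclusion Problem (MIP)]
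Given maximally monotone operators $A_1,\dots,A_m:\Hi\rightrightarrows\Hi$, a monotone Lipschitz operator $B:\Hi\to\Hi$ and a cocoercive operator $C:\Hi\to\Hi$, solve
\[
0\in Mx,\qquad\text{where } M:=\sum_{i=1}^mA_i+B+N_K\ \text{ and }\ K:=\zer C.
\]
\end{pb}
We always assume that $S:=\zer M$ is nonempty.

For $B=C=0$, Passty \cite{P79} proposed composing the resolvents of the $A_i$ with vanishing steps $\alpha_k$. Penalty schemes go back to Attouch and Czarnecki \cite{AC10} and to Attouch, Czarnecki and Peypouquet \cite{ACP11}. Bo\c{t} and Csetnek \cite{BC14} treated MIP for $m=1$ under a summability condition on the Fitzpatrick function of $C$. Nimana and Petrot \cite{NP} joined these two lines in the generalized forward-backward method with penalization (GFBP). Their main theorem states that, for cocoercive $B$, the averages
\begin{equation}\label{std}
z_n:=\frac1{\tau_n}\sum_{k=1}^n\alpha_kx_k,\qquad \tau_n:=\sum_{k=1}^n\alpha_k,
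\end{equation}
of the iterates converge weakly to a point of $S$. More recently, Qu, Staudigl and Peypouquet \cite{QSP} obtained ergodic convergence for an inertial penalty scheme with $m=1$, and strong convergence by means of a Tikhonov term.

A plane rotation shows that the iterates of GFBP need not converge, so some averaging is unavoidable. Which averages will do? For orbits of a single nonexpansive map, Brezis and Browder \cite{BB76}, Bruck \cite{B78} and Reich \cite{R78} showed that it suffices for the weights to vary slowly. For unitary groups, Blum and Eisenberg \cite{BE74} found an exact condition in terms of Fourier transforms. Their argument rests on the spectral theorem, which is not available for MIP.

In this paper we leave GFBP unchanged and prove three results.
\begin{enumerate}
\item Consider general averages $\sum_k\rho_{n,k}x_k$ and the condition
\begin{equation}\label{F}
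\lim_{n\to\infty}\sum_k\rho_{n,k}\,e^{\ii\omega\tau_k}=0\qquad\text{for every }\omega\in\R\setminus\{0\}.\tag{F}
\end{equation}
Theorem~\ref{main} shows that \eqref{F} is necessary and sufficient for weak convergence to a solution in each of three settings: dominated weights in any Hilbert space; arbitrary weights in finite dimension; and arbitrary weights in any Hilbert space under a uniform Fitzpatrick condition. The first setting contains the theorem of \cite{NP}. To our knowledge, sufficiency is new even for Passty's method and for contraction semigroups.
\item With no Fitzpatrick condition and no square summability of the steps, all weak sequential cluster points of \eqref{std} are still solutions. In finite dimension, $z_n$ converges whenever the solution is unique (Theorem~\ref{noH2}).
\item For hierarchical minimization, the hypotheses of \cite{NP} imply weak convergence of the iterates themselves (Theorem~\ref{min}).
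\end{enumerate}

Section 2 fixes notation and collects tools. Section 3 proves the first two results and Section 4 the third. Section 5 applies the criterion to concrete averages.

\section{Preliminaries}

We use the notation of \cite{BC11}. In particular, $\Gr A$ is the graph of $A$, $J_A=(I+A)^{-1}$ is its resolvent, and $N_K$ and $\sigma_K$ are the normal cone and the support function of $K$. An operator $C$ is $\mu$-cocoercive, with $\mu>0$, if $\ip{Cx-Cy}{x-y}\ge\mu\|Cx-Cy\|^2$ for all $x,y$.

The following facts can be found in \cite{BC11}. A continuous monotone operator defined on all of $\Hi$ is maximally monotone. If $A$ is maximally monotone, then $J_A$ is nonexpansive and everywhere defined, $A$ is locally bounded on $\inte\dom A$, and
\begin{equation}\label{zero}
z\in\zer A\iff \ip{w}{z-u}\le0\quad\text{for all }(u,w)\in\Gr A.
\end{equation}
The sum of two maximally monotone operators is maximally monotone if the domain of one meets the interior of the domain of the other.

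The Fitzpatrick function of $C$ is $\varphi_C(u,q):=\sup_{x\in\Hi}\{\ip{x}{q}-\ip{Cx}{x-u}\}$. Given positive sequences $\{\alpha_k\}$ and $\{\beta_k\}$, we write
\[
\pi_k(p):=\alpha_k\beta_k\Big[\sup_{u\in K}\varphi_C\Big(u,\frac p{\beta_k}\Big)-\sigma_K\Big(\frac p{\beta_k}\Big)\Big],\qquad p\in\ran N_K.
\]
If $p\in N_K(u)$, then $\sigma_K(p)=\ip pu$, and hence
\begin{equation}\label{fitz}
\alpha_k\ip{p}{x-u}\le\alpha_k\beta_k\ip{Cx}{x-u}+\pi_k(p)\qquad\text{for all }x\in\Hi.
\end{equation}
Both terms on the right are nonnegative; for $\pi_k(p)$, take $x=u$.

For a finite real measure $\nu$ on $\R$, let $\hat\nu(\omega):=\int e^{\ii\omega s}\,d\nu(s)$, and likewise for integrable functions.

\begin{lemma}\label{bochner}
Let $P:\R\to\Hi$ be bounded and Lipschitz, and suppose that the limit $\chi(r):=\lim_{t\to+\infty}\ip{P(t)}{P(t+r)}$ exists for every $r$. Then $\chi=\hat\lambda$ for a finite positive measure $\lambda$, and
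\[
\iint\chi(s-s')\,d\nu(s)\,d\nu(s')=\int|\hat\nu|^2\,d\lambda
\]
for every finite real measure $\nu$.
\end{lemma}
\begin{proof}
The function $\chi$ is even and Lipschitz. Each matrix $(\chi(r_j-r_l))_{j,l}$ is a limit of Gram matrices, so $\chi$ is positive definite. Apply the theorems of Bochner and Fubini.
\end{proof}

\begin{lemma}[{\cite[Chapters 1--2]{LZ}}]\label{ap}
Let $Z:\R\to\Hi$ be almost periodic, that is, bounded and continuous with a set of translates that is relatively compact in the supremum norm. Then, for every $\omega\ge0$, the limits
\[
\lim_{L\to\infty}\frac1L\int_0^L\cos(\omega r)Z(r)\,dr,\qquad \lim_{L\to\infty}\frac1L\int_0^L\sin(\omega r)Z(r)\,dr
\]
exist in norm. If they vanish for every $\omega>0$, then $Z$ is constant.
\end{lemma}

We say that a sequence $\{\nu_n\}$ of compactly supported probability measures on $\R$ \emph{escapes} if $\nu_n((-\infty,L])\to0$ for every $L$. Together with a free ultrafilter $\mathcal U$ on $\mathbb N$, it defines a \emph{mean}
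\[
\mm[F]=\mm_s[F(s)]:=\lim_{n\to\mathcal U}\int F\,d\nu_n
\]
on bounded continuous functions $F$ with values in $\R$ or $\Hi$. In the latter case the limit is weak. A mean is linear. By separation, if $F(s)$ lies in a closed convex set for all large $s$, then so does $\mm[F]$. In particular,
\begin{equation}\label{meanbound}
\|\mm[F]\|\le\limsup_{s\to+\infty}\|F(s)\|.
\end{equation}
The sequence $\int F\,d\nu_n$ converges weakly to $y$ if and only if $\mm[F]=y$ for every choice of $\mathcal U$.

For the rest of this section, let $\alpha_k\to0$ and $\tau_k\to\infty$, and put $\tau_0:=0$.

\begin{definition}
An \emph{averaging scheme} is an array $\rho_{n,k}\ge0$ whose rows are finitely supported and sum to $1$, and such that $\lim_n\rho_{n,k}=0$ for every $k$. It is \emph{slowly varying} if
\[
\mathrm{var}_n:=\sum_{k\ge1}\Big|\frac{\rho_{n,k+1}}{\alpha_{k+1}}-\frac{\rho_{n,k}}{\alpha_k}\Big|\to0 .
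\]
It is \emph{dominated} if $\rho_{n,k}\le\Gamma\rho'_{n,k}$ for some constant $\Gamma$ and some slowly varying scheme $\rho'$.
\end{definition}

The scheme \eqref{std} is slowly varying, with $\mathrm{var}_n=1/\tau_n$. To any scheme we attach the escaping sequence
\begin{equation}\label{nu}
\nu_n:=\sum_k\rho_{n,k}\,\delta_{\tau_{k-1}}.
\end{equation}
Since $\sum_k\rho_{n,k}\alpha_k\to0$, condition \eqref{F} says exactly that $\hat\nu_n(\omega)\to0$ for all $\omega\ne0$.

\begin{lemma}\label{slow}
For a slowly varying scheme, $\int(F(s+t)-F(s))\,d\nu_n(s)\to0$ for every $t\in\R$ and every bounded Lipschitz scalar function $F$. In particular, \eqref{F} holds.
\end{lemma}
\begin{proof}
Let $\varrho_n$ be the probability density equal to $\rho_{n,k}/\alpha_k$ on $[\tau_{k-1},\tau_k)$. Its total variation is at most $2\,\mathrm{var}_n$, so $\|\varrho_n(\cdot-t)-\varrho_n\|_{L^1}\le2|t|\,\mathrm{var}_n\to0$. Replacing $\nu_n$ by $\varrho_n(s)\,ds$ changes the integral of any translate of $F$ by at most $\mathrm{Lip}(F)\sum_k\rho_{n,k}\alpha_k\to0$. For the last assertion, take $F(s)=e^{\ii\omega s}$ and $t=\pi/\omega$.
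\end{proof}

\section{Convergence Results}

The method under study is the one introduced in \cite{NP}.

\begin{algorithm}[GFBP]
\textit{Initialization}: Fix $x_1\in\Hi$ and positive sequences $\{\alpha_k\}$, $\{\beta_k\}$.\\
\textit{Iterative Step}: For $k\ge1$, set
\begin{align*}
\psi_{0,k}&:=x_k-\alpha_kBx_k-\alpha_k\beta_kCx_k,\\
\psi_{i,k}&:=J_{\alpha_kA_i}(\psi_{i-1,k}),\qquad i=1,\dots,m,\\
x_{k+1}&:=\psi_{m,k}.
\end{align*}
\end{algorithm}

\begin{assumption}\label{ops}
$B$ is monotone and $L_B$-Lipschitz, and $C$ is $\mu$-cocoercive.
\end{assumption}

Put $\Delta_{0,k}:=\psi_{0,k}-x_k$. For $i\ge1$, put $\Delta_{i,k}:=\psi_{i,k}-\psi_{i-1,k}$ and $a_{i,k}:=-\Delta_{i,k}/\alpha_k\in A_i\psi_{i,k}$. Whenever a pair $(u,w)\in\Gr M$ is considered, we fix a decomposition
\[
w=v+p,\qquad v=Bu+\sum_{i=1}^mv_i,\qquad v_i\in A_iu,\qquad p\in N_K(u),
\]
and we set
\[
V:=\sum_{i=1}^m\|v_i\|,\qquad G_k:=\ip{Bx_k-Bu}{x_k-u}+\sum_{i=1}^m\ip{a_{i,k}-v_i}{\psi_{i,k}-u}.
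\]
Every term of $G_k$ is nonnegative. We begin with a variant of the one-step estimates of \cite{BC14,NP}.

\begin{lemma}\label{step}
Let Assumption~\ref{ops} hold and let $\limsup_k\alpha_k\beta_k<2\mu$. There are $\theta,\kappa>0$ and $k_0$ such that, for all $(u,w)\in\Gr M$ and $k\ge k_0$,
\begin{multline}\label{onestep}
\|x_{k+1}-u\|^2-\|x_k-u\|^2+2\alpha_kG_k+2\theta\alpha_k\beta_k\ip{Cx_k}{x_k-u}+\theta\sum_{i=0}^m\|\Delta_{i,k}\|^2\\
\le2\alpha_k\ip{v}{u-x_k}+\kappa\alpha_k^2\big(V^2+\|Bx_k\|^2\big).
\end{multline}
\end{lemma}
\begin{proof}
Choose $\theta\in(0,1/2)$ and $k_0$ so that $(1+2\theta)(1+\theta)\alpha_k\beta_k\le2(1-\theta)\mu$ for $k\ge k_0$. We have
\begin{align*}
\|\psi_{0,k}-u\|^2-\|x_k-u\|^2&=\|\Delta_{0,k}\|^2-2\alpha_k\ip{Bx_k+\beta_kCx_k}{x_k-u},\\
\|\psi_{i,k}-u\|^2-\|\psi_{i-1,k}-u\|^2&=-\|\Delta_{i,k}\|^2-2\alpha_k\ip{a_{i,k}}{\psi_{i,k}-u},\qquad i\ge1.
\end{align*}
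Adding these identities gives
\begin{multline*}
\|x_{k+1}-u\|^2-\|x_k-u\|^2+2\alpha_kG_k+2\alpha_k\beta_k\ip{Cx_k}{x_k-u}\\
=2\alpha_k\ip v{u-x_k}+\|\Delta_{0,k}\|^2-\sum_{i=1}^m\|\Delta_{i,k}\|^2+2\alpha_k\sum_{i=1}^m\ip{v_i}{x_k-\psi_{i,k}}.
\end{multline*}
The last term is at most
\[
2\alpha_kV\sum_{i=0}^m\|\Delta_{i,k}\|\le\theta\sum_{i=0}^m\|\Delta_{i,k}\|^2+\frac{m+1}\theta\alpha_k^2V^2.
\]
By Young's inequality, cocoercivity and $Cu=0$,
\begin{align*}
(1+2\theta)\|\Delta_{0,k}\|^2&\le(1+2\theta)(1+\theta)\Big(\alpha_k^2\beta_k^2\|Cx_k\|^2+\frac{\alpha_k^2}\theta\|Bx_k\|^2\Big)\\
&\le2(1-\theta)\alpha_k\beta_k\ip{Cx_k}{x_k-u}+\frac3\theta\alpha_k^2\|Bx_k\|^2.
\end{align*}
Since $1-\theta\ge\theta$, we obtain \eqref{onestep} with $\kappa=(m+3)/\theta$.
\end{proof}

The main theorem uses the following hypotheses.

\begin{assumption}\label{H}
\leavevmode
\begin{itemize}
\item[(H1)] There is a point $u_0\in K\cap\bigcap_{i=1}^m\inte\dom A_i$.
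\item[(H2)] $\sum_k\pi_k(p)<\infty$ for every $p\in\ran N_K$.
\item[(H3)] $0<\liminf_k\alpha_k\beta_k\le\limsup_k\alpha_k\beta_k<2\mu$.
\item[(H4)] $\{\alpha_k\}\in\ell^2\setminus\ell^1$.
\end{itemize}
\end{assumption}
One of its three cases also uses the uniform version of (H2):
\begin{equation}\label{U}
\sum_k\sup\{\pi_k(p):p\in\ran N_K,\ \|p\|\le R\}<\infty\qquad\text{for every }R>0.\tag{U}
\end{equation}

\begin{remark}\label{remU}
(i) By (H1) and the sum theorem, $M$ is maximally monotone.

(ii) Assumptions~\ref{ops} and~\ref{H} are weaker than those of \cite{NP}, where $B$ is cocoercive and the bound in (H3) is $\mu$. That constant is attributed there to $B$, but the proof uses it as the constant of $C$, and we read it so. For convex minimization, the bound $2\mu$ appears in \cite{PN}.

(iii) Assumption~\ref{H} already implies \eqref{U} in each of the following situations.
\begin{itemize}
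\item \emph{Quadratic growth}: for some $a>0$, $\ip{Cx}{x-u}\ge a\dist(x,K)^2$ for all $x\in\Hi$ and $u\in K$. Since $\ip px-\sigma_K(p)\le\|p\|\dist(x,K)$, we get $\pi_k(p)\le\alpha_k\|p\|^2/(4a\beta_k)$, and $\alpha_k/\beta_k=O(\alpha_k^2)$. This covers $C=\nabla g$ with $g-\min g\ge a\dist(\cdot,K)^2$, and hence the penalty functions of both experiments in \cite{NP}.
\item \emph{$C$ is affine}, with linear part $C_0$; for example, $C=0$. Then $\ran N_K=(\ker C_0)^\perp$ and $\pi_k=(\alpha_k/\beta_k)Q$, where $Q(p):=\sup_y\{\ip py-\ip{C_0y}{y}\}$. By (H2), this lower semicontinuous convex function is finite on $(\ker C_0)^\perp$, so it is continuous there. Being $2$-homogeneous, it is bounded on bounded sets.
\item \emph{$K$ is polyhedral}. There are finitely many cones $N_K(u)$, and $\pi_k$ is convex on each of them. Each cone is finitely generated, so any bounded part of it lies in the convex hull of finitely many of its points.
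\end{itemize}
\end{remark}

We shall study the iterates through the curve $x:\R\to\Hi$ that satisfies $x(\tau_{k-1})=x_k$, is affine on each $[\tau_{k-1},\tau_k]$, and equals $x_1$ on $(-\infty,0]$. The next definition isolates what we need from it. It is in the spirit of the integrability conditions of Attouch, Cabot and Czarnecki \cite{ACC} for nonautonomous evolution equations.

\begin{definition}
A bounded, locally Lipschitz curve $x:\R\to\Hi$ is \emph{admissible} if there is $t_0$ with the following property: for all $c\in S$ and $(u,w)\in\Gr M$, some nonnegative $d\in L^1(\R)$ satisfies
\begin{equation}\label{adm}
\ip{x(t)-u}{w}-\ip{\dot x(t)}{u-c}\le d(t)\qquad\text{for a.e. }t\ge t_0.
\end{equation}
It is \emph{uniformly admissible} if, for each $c\in S$ and each bounded subset of $\Gr M$, a single $d$ serves for all pairs in that subset.
\end{definition}

\begin{lemma}\label{energy}
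Let Assumptions~\ref{ops} and~\ref{H} hold, and let $c\in S$.
\begin{itemize}
\item[(i)] The limit $\lim_k\|x_k-c\|$ exists and $Cx_k\to0$. With $G_k$ and $p$ taken for the pair $(c,0)$,
\[
\sum_k\Big(\alpha_kG_k+\alpha_k|\ip p{x_k-c}|+\alpha_k\beta_k\ip{Cx_k}{x_k-c}+\sum_{i=0}^m\|\Delta_{i,k}\|^2\Big)<\infty.
\]
\item[(ii)] The interpolating curve $x$ is admissible. Under \eqref{U}, it is uniformly admissible.
\end{itemize}
\end{lemma}
\begin{proof}
Let $(u,w)\in\Gr M$. Inequality \eqref{fitz}, applied to $4p/\theta$, gives
\[
4\alpha_k\ip p{x_k-u}^+\le\theta\alpha_k\beta_k\ip{Cx_k}{x_k-u}+\theta\pi_k(4p/\theta).
\]
We substitute $v=w-p$ in \eqref{onestep} and use $2s=4s^+-2|s|$. For $k\ge k_0$, this yields
\begin{equation}\label{basic}
\|x_{k+1}-u\|^2-\|x_k-u\|^2+D_k\le2\alpha_k\ip w{u-x_k}+e_k,
\end{equation}
where
\begin{align*}
D_k&:=2\alpha_kG_k+2\alpha_k|\ip p{x_k-u}|+\theta\alpha_k\beta_k\ip{Cx_k}{x_k-u}+\theta\sum_{i=0}^m\|\Delta_{i,k}\|^2\ge0,\\
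e_k&:=\kappa\alpha_k^2\big(V^2+\|Bx_k\|^2\big)+\theta\pi_k(4p/\theta).
\end{align*}

(i) Take $(u,w)=(c,0)$ and put $E_k:=\|x_k-c\|^2$. Since $\|Bx_k\|^2\le2\|Bc\|^2+2L_B^2E_k$, the number $E_{k+1}$ is at most $(1+2\kappa L_B^2\alpha_k^2)E_k$ plus a summable term. Hence $\{x_k\}$ is bounded, and so $\sum_ke_k<\infty$ for every pair $(u,w)$. From $E_{k+1}-E_k+D_k\le e_k$ and $E_k\ge0$ we obtain $\sum_kD_k<\infty$ and $\sum_k|E_{k+1}-E_k|<\infty$. Finally, $\mu\|Cx_k\|^2\le\ip{Cx_k}{x_k-c}\to0$ by (H3).

(ii) We have
\[
\|x_{k+1}-u\|^2-\|x_k-u\|^2=E_{k+1}-E_k-2\ip{x_{k+1}-x_k}{u-c}.
\]
Thus \eqref{basic} gives \eqref{adm} with $t_0=\tau_{k_0-1}$, where $d:=0$ before $t_0$ and
\begin{equation}\label{dformula}
d(t):=\frac{e_k+|E_{k+1}-E_k|}{2\alpha_k}+\|w\|\,\|x_{k+1}-x_k\|\qquad\text{for }t\in[\tau_{k-1},\tau_k),\ k\ge k_0.
\end{equation}
This function is integrable by (i), (H4) and the Cauchy--Schwarz inequality.

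Now assume \eqref{U}. Choose $r,\Gamma_0>0$ such that, on the closed ball of radius $r$ about $u_0$, every $A_i$ has nonempty values bounded by $\Gamma_0$. Monotonicity between $u$ and the points of this ball gives
\[
r\|v_i\|\le\ip{v_i}{u-u_0}+\Gamma_0(\|u-u_0\|+r).
\]
Summing over $i$ and using $\ip p{u-u_0}\ge0$, we get
\[
rV\le\ip{w-Bu}{u-u_0}+m\Gamma_0(\|u-u_0\|+r).
\]
So $V$ and $\|p\|$ stay bounded when $(u,w)$ ranges over a bounded subset of $\Gr M$. By \eqref{U}, the corresponding functions \eqref{dformula} have a common integrable majorant.
\end{proof}

Inequality \eqref{adm} is affine in $(x,\dot x)$, so it survives averaging. A \emph{kernel} is a smooth probability density $\phi$ on $\R$ with compact support in $[0,\infty)$. Given an admissible curve $x$, a kernel $\phi$ and a mean $\mm$, define
\begin{equation}\label{XY}
X(t):=\int\phi(r)\,x(t+r)\,dr,\qquad Y(t):=\mm_s[X(s+t)].
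\end{equation}
The curves $X$, $\dot X$ and $\ddot X$ are bounded. By Taylor's formula and \eqref{meanbound}, $Y$ is bounded, Lipschitz and $C^1$, with $\dot Y(t)=\mm_s[\dot X(s+t)]$. Averaging \eqref{adm} against $\phi$, and writing $d$ again for the averaged right side, we get
\begin{equation}\label{admX}
\ip{X(t)-u}{w}-\ip{\dot X(t)}{u-c}\le d(t)\qquad\text{for all }t\ge t_0.
\end{equation}
Here $d$ is nonnegative, continuous and integrable, and it tends to $0$ at $+\infty$.

Condition \eqref{F} enters the sufficiency proof only through the next lemma. Because the weights are nonnegative, an upper bound on correlations can take the place of a spectral representation.

\begin{lemma}\label{test}
Let $\mm$ come from an escaping sequence with $\hat\nu_n(\omega)\to0$ for all $\omega\ne0$. Let $c\in\Hi$, and let $P:\R\to\Hi$ be bounded and $C^1$. Suppose that there are a nonnegative $d\in L^1(\R)$ and a finite symmetric positive measure $\lambda$ with $\lambda(\{0\})=0$ such that
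\begin{align}
\ip{X(t)-c}{\dot P(r)}+\ip{\dot X(t)}{P(r)}&\ge-d(t)&&(t\ge t_0,\ r\in\R),\label{T1}\\
\ip{P(r)}{P(r')}&\le\hat\lambda(r-r')&&(r,r'\in\R).\label{T2}
\end{align}
Then $\ip{Y(t)-c}{P(r)}\le0$ for all $t,r\in\R$.
\end{lemma}
\begin{proof}
Fix $t$ and $r$, and let $s_n$ be the largest point of the support of $\nu_n$. For $t_0-t\le s\le s_n$, integrate the derivative of $q\mapsto\ip{X(t+q)-c}{P(r+q-s)}$ over $[s,s_n]$. By \eqref{T1},
\[
\ip{X(t+s)-c}{P(r)}\le\ip{X(t+s_n)-c}{P(r+s_n-s)}+\int_{t+s}^\infty d.
\]
All terms are bounded and $\{\nu_n\}$ escapes. Integration in $s$ therefore gives
\[
\int\ip{X(t+s)-c}{P(r)}\,d\nu_n(s)\le\|X-c\|_\infty\,\Big\|\int P(r+s_n-s)\,d\nu_n(s)\Big\|+o(1).
\]
By \eqref{T2} and dominated convergence,
\[
\Big\|\int P(r+s_n-s)\,d\nu_n(s)\Big\|^2\le\iint\hat\lambda(s'-s)\,d\nu_n(s)\,d\nu_n(s')=\int|\hat\nu_n|^2\,d\lambda\to0.
\]
Taking the limit along the ultrafilter finishes the proof.
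\end{proof}

The following proposition is the core of the paper.

\begin{proposition}\label{key}
Let $M$ be any maximally monotone operator with $S=\zer M\ne\emptyset$, and let $x$ be admissible. Let $\mm$ come from an escaping sequence with $\hat\nu_n(\omega)\to0$ for all $\omega\ne0$, and define $Y$ by \eqref{XY}. If $Y(\R)$ is relatively compact, or if $x$ is uniformly admissible, then $Y$ is constant and its value lies in $S$.
\end{proposition}
\begin{proof}
We use Minty's parametrization of the graph. For $y,y'\in\Hi$, the points $u:=J_M(y-y')$ and $w:=y-y'-u$ form a pair in $\Gr M$, and
\begin{equation}\label{minty}
\ip{y-u}{w}-\ip{y'}{u-c}=\|y-u\|^2-\ip{y'}{y-c}\qquad\text{for all }c\in\Hi.
\end{equation}
Let $\mathcal E$ be the set of continuous curves $Z:\R\to\Hi$ such that
\[
\int_s^t\ip{Z(r)-u}{w}\,dr\le\ip{Z(t)-Z(s)}{u-c}\qquad\text{for all }s<t,\ c\in S,\ (u,w)\in\Gr M.
\]
This set is convex, invariant under translations, and closed under locally uniform limits. Applying $\mm$ to \eqref{admX} shows that $Y\in\mathcal E$. If $Z\in\mathcal E$ is $C^1$ and $c\in S$, then differentiation and \eqref{minty} give $\ip{\dot Z}{Z-c}\ge\|Z-J_M(Z-\dot Z)\|^2$. For such $Z$ and $c$ we conclude:
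\begin{itemize}
\item[(E1)] $\|Z-c\|$ is nondecreasing.
\item[(E2)] If $\|Z-c\|$ is constant, then $-\dot Z(t)\in MZ(t)$ for all $t$. In particular, the value of a constant curve in $\mathcal E$ lies in $S$.
\end{itemize}

\medskip
\noindent\emph{Case 1: $Y(\R)$ is relatively compact.} By the Arzel\`a--Ascoli theorem, there are $t_l\to+\infty$ such that $Y(t_l+\cdot)$ converges locally uniformly to a Lipschitz curve $Z\in\mathcal E$ with relatively compact range. Apply (E1) to a finite convex combination of translates of $Y$. Its distance from a point of $S$ is monotone and bounded, so it has a limit at $+\infty$. Consequently,
\begin{equation}\label{constdist}
\text{every convex combination of translates of $Z$ has constant distance from each point of $S$.}
\end{equation}
By the parallelogram law, $\|Z(t+r)-Z(t+r')\|=\|Z(r)-Z(r')\|$ for all $t,r,r'$. The set of translates of $Z$ is thus isometric to $Z(\R)$, and $Z$ is almost periodic.

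Let $c$ be the mean value of $Z$. Fix $\omega>0$, let $a$ and $b$ be the two limits in Lemma~\ref{ap}, and put $P(t):=a\cos\omega t+b\sin\omega t$. As $L\to\infty$ through multiples of $2\pi/\omega$,
\[
\frac1L\int_0^L(1\pm\cos\omega r)\,Z(t+r)\,dr\to c\pm P(t)
\]
locally uniformly in $t$. The weights $(1\pm\cos\omega r)/L$ are probability densities on $[0,L]$. So the curves $c\pm P$ are locally uniform limits of convex combinations of translates of $Z$. They belong to $\mathcal E$, as does their midpoint $c$, whence $c\in S$. By \eqref{constdist}, $\|P\|$ is constant. This means that $\|a\|=\|b\|$ and $a\perp b$, so
\[
\ip{P(r)}{P(r')}=\|a\|^2\cos\omega(r-r').
\]
Thus \eqref{T2} holds with $\lambda=\frac12\|a\|^2(\delta_\omega+\delta_{-\omega})$.

By (E2), the pairs $(c\pm P(r),\mp\dot P(r))$ lie in $\Gr M$. Insert in \eqref{admX} the four pairs with $r=0$ and $r=r_1:=\pi/(2\omega)$. Since $\ip P{\dot P}=0$, we find that
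\[
\big|\ip{X(t)-c}{\dot P(r)}+\ip{\dot X(t)}{P(r)}\big|
\]
is integrable over $t\ge t_0$ for these two values of $r$. For every $r$,
\[
(P(r),\dot P(r))=\cos(\omega r)\,(P(0),\dot P(0))+\sin(\omega r)\,(P(r_1),\dot P(r_1)),
\]
so \eqref{T1} holds as well.

Lemma~\ref{test} and the identity $P(r+\pi/\omega)=-P(r)$ show that $Y(t)-c$ is orthogonal to $a$ and $b$ for all $t$. The same is then true of $Z(t)-c$. But $a$ and $b$ are the mean values of $\cos(\omega r)(Z(r)-c)$ and $\sin(\omega r)(Z(r)-c)$, so $a=b=0$. As $\omega>0$ was arbitrary, Lemma~\ref{ap} gives $Z\equiv c$. Hence $\|Y(t_l)-c\|\to0$, and (E1) forces $Y\equiv c$.

\medskip
\noindent\emph{Case 2: $x$ is uniformly admissible.} We shall apply Lemma~\ref{test} to $P=Y-c$ for a suitable $c\in S$.

\emph{Step 1: inequality \eqref{T1}.} Let $c\in S$ be arbitrary. Put $U:=J_M(X-\dot X)$ and $W:=X-\dot X-U$. The pairs $(U(t),W(t))$ form a bounded subset of $\Gr M$, so \eqref{admX} holds for all of them with one function $d$. Using the pair $(U(t),W(t))$ at time $t$, we get from \eqref{minty}
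\begin{equation}\label{close}
\|X(t)-U(t)\|^2\le\ip{\dot X(t)}{X(t)-c}+d(t),\qquad t\ge t_0.
\end{equation}
Thus $\frac12\|X(t)-c\|^2+\int_{t_0}^td$ is nondecreasing and bounded, and
\begin{equation}\label{limX}
\lim_{t\to+\infty}\|X(t)-c\|\ \text{ exists.}
\end{equation}
The derivative $\ip{\dot X}{X-c}$ of $\frac12\|X-c\|^2$ is Lipschitz, so it tends to $0$ at $+\infty$. By \eqref{close}, $W+\dot X=X-U\to0$, and therefore also $\ip{U-c}{W}\to0$.

Next use the pair $(U(s+r),W(s+r))$ at time $t$ in \eqref{admX}:
\[
\ip{X(t)-c}{W(s+r)}-\ip{\dot X(t)}{U(s+r)-c}\le d(t)+\ip{U(s+r)-c}{W(s+r)}.
\]
Applying $\mm_s$ gives
\begin{equation}\label{XYineq}
\ip{X(t)-c}{\dot Y(r)}+\ip{\dot X(t)}{Y(r)-c}\ge-d(t)\qquad(t\ge t_0,\ r\in\R).
\end{equation}

\emph{Step 2: the choice of $c$.} Statement \eqref{limX} holds for every kernel. For $r\ge0$, the curve $\frac12(X+X(\cdot+r))$ corresponds to the kernel $\frac12(\phi+\phi(\cdot-r))$. Hence $\lim_{t\to+\infty}\ip{X(t)-c}{X(t+r)-c}$ exists for $r\ge0$, and by symmetry for all $r$. Let $\lambda_0$ be the measure provided by Lemma~\ref{bochner}.

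Let $\zeta$ be a real step function with compact support and integral zero. Since $X$ is Lipschitz, Riemann sums show that $\int\zeta Y=\mm_s\big[\int\zeta(t)(X(s+t)-c)\,dt\big]$. By \eqref{meanbound} and dominated convergence,
\[
\Big\|\int\zeta Y\Big\|^2\le\lim_{s\to+\infty}\Big\|\int\zeta(t)(X(s+t)-c)\,dt\Big\|^2=\int|\hat\zeta|^2\,d\lambda_0.
\]
Put $Y_L(t):=\frac1L\int_t^{t+L}Y$, and take $\zeta=\frac1L\mathbf 1_{[t,t+L]}-\frac1{L'}\mathbf 1_{[t',t'+L']}$ with $L'\ge L$. Since $\hat\zeta(0)=0$,
\[
\|Y_L(t)-Y_{L'}(t')\|^2\le\int_{\R\setminus\{0\}}\min\Big\{2,\frac4{L|\omega|}\Big\}^2d\lambda_0(\omega).
\]
The right side does not depend on $t,t',L'$ and tends to $0$ as $L\to\infty$. So $Y_L$ converges in norm, uniformly on $\R$, to a constant. As $Y_L\in\mathcal E$, this constant lies in $S$. From now on, $c$ denotes this constant and $P:=Y-c$.

\emph{Step 3: inequality \eqref{T2}.} Replace $t$ by $s+t$ in \eqref{XYineq} and apply $\mm_s$. This gives
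\[
\ip{P(t)}{\dot P(r)}+\ip{\dot P(t)}{P(r)}\ge0\qquad(t,r\in\R).
\]
Thus $q\mapsto\ip{P(t+q)}{P(r+q)}$ is nondecreasing and bounded. By Lemma~\ref{bochner}, its limit is $\hat\lambda(t-r)$ for a finite symmetric positive measure $\lambda$, and \eqref{T2} follows. Lemma~\ref{bochner}, with $\nu$ the uniform distribution on $[0,L]$, also gives
\[
\lambda(\{0\})\le\frac1{L^2}\int_0^L\!\!\int_0^L\hat\lambda(t-r)\,dt\,dr=\lim_{q\to+\infty}\|Y_L(q)-c\|^2.
\]
By Step 2, the right side tends to $0$ as $L\to\infty$. Hence $\lambda(\{0\})=0$. Lemma~\ref{test} with $r=t$ now yields $\|Y(t)-c\|^2\le0$ for all $t$.
\end{proof}

It remains to remove the kernel. For the iterates of GFBP, let
\[
\Omega:=\bigcap_{n\ge1}\overline{\operatorname{conv}}\{x_k:k\ge n\}.
\]
For every mean and every kernel, the points $\mm[x]$ and $Y(t)$ belong to $\Omega$.

\begin{lemma}\label{unsmooth}
Let Assumptions~\ref{ops} and~\ref{H} hold.
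\begin{itemize}
\item[(i)] $\Omega\subset K$, and $\Omega\cap S$ contains at most one point.
\item[(ii)] Let $\mm$ be any mean. If $Y(\R)\subset S$ for every kernel, then $\mm[x]\in\Omega\cap S$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) For $y\in\Hi$ we have $\ip{Cy}{x_k-y}\le\ip{Cx_k}{x_k-y}\to0$. So $\ip{Cy}{z-y}\le0$ for all $z\in\Omega$, and $\Omega\subset K$ by \eqref{zero}. The second claim is Opial's argument. If $c,c'\in\Omega\cap S$, then $\ip{x_k}{c-c'}$ converges by Lemma~\ref{energy}(i). The functional $\ip{\cdot}{c-c'}$ is therefore constant on $\Omega$, which gives $c=c'$.

(ii) By (i), all the curves $Y$ equal one and the same constant $c\in\Omega\cap S$. Put $y:=\mm[x]\in K$, and let $(u,w)\in\Gr M$. By \eqref{adm}, with $\Gamma_1:=\|w\|\,\|x-u\|_\infty$,
\[
\ip{x(t')-x(t)}{u-c}\ge-\Gamma_1(t'-t)-\int_t^\infty d\qquad(t'\ge t\ge t_0).
\]
Take a kernel supported in $[0,\varepsilon]$. Then, as $s\to+\infty$, both $\ip{X(s)-x(s)}{u-c}$ and $\ip{x(s)-X(s-\varepsilon)}{u-c}$ are at least $-\Gamma_1\varepsilon-o(1)$. Applying $\mm_s$ gives $|\ip{y-c}{u-c}|\le\Gamma_1\varepsilon$. Since $\varepsilon$ is arbitrary, $y-c$ is orthogonal to $u-c$ for every $u\in\dom M$.

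By (H1), both $u_0$ and $u_0+\varepsilon(y-u_0)$ lie in $\dom M$ for small $\varepsilon>0$. Hence $y-c$ is orthogonal to $u_0-c$ and to $y-u_0$, and so to itself.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
\leavevmode
\begin{itemize}
\item[(i)] Let $\{x_k\}$ be generated by GFBP, and let Assumptions~\ref{ops} and~\ref{H} hold. There is a point $\bar x\in S$ such that
\[
\sum_k\rho_{n,k}\,x_k\rightharpoonup\bar x\qquad(n\to\infty)
\]
for every averaging scheme that satisfies \eqref{F}, provided that at least one of the following holds:
\begin{itemize}
\item[(a)] the scheme is dominated;
\item[(b)] bounded subsets of $K$ are relatively compact, as is the case if $\dim\Hi<\infty$;
\item[(c)] condition \eqref{U} is satisfied.
\end{itemize}
\item[(ii)] Conversely, let $\{\alpha_k\}$ and $\{\beta_k\}$ satisfy (H3) and (H4), and let an averaging scheme violate \eqref{F}. Then there are an instance of MIP in $\R^2$ and a starting point for which the averages do not converge to a solution. This instance has a unique solution and satisfies Assumptions~\ref{ops} and~\ref{H}, as well as (b) and (c).
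\end{itemize}
\end{theorem}
\begin{proof}
(i) Let $\nu_n$ be given by \eqref{nu}. Fix a free ultrafilter, with associated mean $\mm$, and fix a kernel. The curve $x$ is admissible by Lemma~\ref{energy}. We check that Proposition~\ref{key} applies. In case (c), $x$ is uniformly admissible. In case (b), $Y(\R)\subset\Omega\subset K$ is bounded, hence relatively compact.

In case (a), let $\rho\le\Gamma\rho'$ with $\rho'$ slowly varying. Let $\mm'$ be the mean given by $\rho'$ and the same ultrafilter. Define a bounded positive operator $T$ by
\[
\ip{Tb}{b'}:=\mm'_s\big[\ip{X(s)}{b}\ip{X(s)}{b'}\big].
\]
Bessel's inequality gives $\sum_j\ip{Tb_j}{b_j}\le\|X\|_\infty^2$ for every finite orthonormal family $\{b_j\}$. So $T$ has finite trace and is compact. By Jensen's inequality and Lemma~\ref{slow}, for all $t\in\R$ and $b\in\Hi$,
\[
\ip{Y(t)}{b}^2\le\mm_s\big[\ip{X(s+t)}{b}^2\big]\le\Gamma\,\mm'_s\big[\ip{X(s+t)}{b}^2\big]=\Gamma\ip{Tb}{b}.
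\]
If $Y(t_l)\rightharpoonup y$, then $b_l:=Y(t_l)-y\rightharpoonup0$, and so
\[
\|b_l\|^2=\ip{Y(t_l)}{b_l}-\ip{y}{b_l}\le\big(\Gamma\ip{Tb_l}{b_l}\big)^{1/2}-\ip y{b_l}\to0.
\]
Thus the bounded set $Y(\R)$ is relatively compact in this case too.

In all three cases, Proposition~\ref{key} and Lemma~\ref{unsmooth}(ii) give $\mm[x]\in\Omega\cap S$. The scheme \eqref{std} satisfies (a) and \eqref{F}, so $\Omega\cap S$ is nonempty. By Lemma~\ref{unsmooth}(i), it consists of a single point $\bar x$. Hence $\mm[x]=\bar x$ for every ultrafilter, and $\sum_k\rho_{n,k}x_k=\int x\,d\nu_n\rightharpoonup\bar x$.

(ii) Suppose that \eqref{F} fails at $\omega\ne0$. Identify $\R^2$ with $\mathbb C$, and take $A_1x:=-\ii\omega x$, $A_2=\dots=A_m=B=C=0$ and $x_1:=1$. Then $S=\{0\}$, $K=\R^2$, $\ran N_K=\{0\}$ and $\pi_k(0)=0$, so all the listed conditions hold. The iteration is $x_{k+1}=x_k/(1-\ii\omega\alpha_k)$. The factors $e^{-\ii\omega\alpha_k}/(1-\ii\omega\alpha_k)$ are nonzero and equal $1+O(\alpha_k^2)$, so their product converges to some $\xi\ne0$. Therefore $x_k=\xi e^{\ii\omega\tau_k}+o(1)$, and
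\[
\sum_k\rho_{n,k}x_k=\xi\sum_k\rho_{n,k}e^{\ii\omega\tau_k}+o(1)\not\to0.\qedhere
\]
\end{proof}

\begin{remark}
(i) The main theorem of \cite{NP} is contained in Lemma~\ref{energy}(i) and in case (a) for the scheme \eqref{std}. By Remark~\ref{remU}(iii), case (c) settles all averaging schemes in every Hilbert space, with no additional hypothesis, when $C$ is affine, $K$ is polyhedral, or quadratic growth holds. This includes Passty's method under (H1).

(ii) Proposition~\ref{key} also extends the ergodic theorem of Baillon and Brezis \cite{BaBr} to the weights of Blum and Eisenberg \cite{BE74}. Let $M$ be maximally monotone with $S\ne\emptyset$, and let $\dot x\in-Mx$ with $x(0)\in\dom M$. Then $x$ is Lipschitz, and monotonicity gives \eqref{adm} for all pairs with $d=-\frac12\frac{d}{dt}\|x-c\|^2$. Since $\|X-x\|_\infty\to0$ as the support of the kernel shrinks to $0$, we get $\mm[x]\in S$. Opial's argument then shows that $\int x\,d\nu_n$ converges weakly to a zero of $M$ whenever $\{\nu_n\}$ escapes and $\hat\nu_n\to0$ on $\R\setminus\{0\}$.

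(iii) Limits of correlations, as in Case 2 of Proposition~\ref{key}, are a classical device in ergodic theorems for odd nonexpansive maps \cite{BB76,B78}. No symmetry of $M$ is assumed here.
\end{remark}

We return to the averages \eqref{std}. The next theorem shows that (H2) and the square summability of the steps are not needed to locate their cluster points. The iterates are not assumed to be bounded.

\begin{theorem}\label{noH2}
Let $M$ be maximally monotone, $B$ be $\eta$-cocoercive and $C$ be $\mu$-cocoercive. Suppose that
\[
\sum_k\alpha_k=\infty,\qquad\beta_k\to\infty,\qquad\limsup_k\alpha_k\beta_k<2\mu.
\]
Let $\{x_k\}$ be generated by GFBP, and let $\{z_n\}$ be given by \eqref{std}.
\begin{itemize}
\item[(i)] Every weak sequential cluster point of $\{z_n\}$ lies in $S$. In particular, if $S=\{\bar x\}$ and $\dom A_m$ is bounded, then $z_n\rightharpoonup\bar x$.
\item[(ii)] If $\dim\Hi<\infty$ and $S$ is bounded, then $\dist(z_n,S)\to0$. In particular, if $S=\{\bar x\}$, then $z_n\to\bar x$.
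\end{itemize}
\end{theorem}
\begin{proof}
Note that $\alpha_k\to0$. Let $(u,w)\in\Gr M$. Since $G_k\ge\eta\|Bx_k-Bu\|^2$, for large $k$ we have
\[
\kappa\alpha_k^2\|Bx_k\|^2\le2\kappa\alpha_k^2\|Bu\|^2+2\alpha_kG_k.
\]
Insert this in \eqref{onestep}, sum up to $n$, and divide by $2\tau_n$. Because $\sum_{k\le n}\alpha_k^2=o(\tau_n)$, we obtain
\begin{equation}\label{erg}
\ip v{z_n-u}+\frac\theta{\tau_n}\sum_{k=1}^n\alpha_k\beta_k\ip{Cx_k}{x_k-u}\le o(1).
\end{equation}
The second term has nonnegative summands and is $O(1+\|z_n\|)$. As $\beta_k\to\infty$ and $\tau_n\to\infty$, it follows that
\[
q_n:=\frac1{\tau_n}\sum_{k=1}^n\alpha_k\ip{Cx_k}{x_k-u}=o(1+\|z_n\|).
\]
For $y\in\Hi$, monotonicity and cocoercivity give
\[
\ip{Cy}{x_k-y}\le\ip{Cx_k}{x_k-y}\le\ip{Cx_k}{x_k-u}+\|u-y\|\big(\ip{Cx_k}{x_k-u}/\mu\big)^{1/2}.
\]
Averaging and using the concavity of the square root, we get
\begin{equation}\label{feas}
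\ip{Cy}{z_n-y}\le q_n+\|u-y\|(q_n/\mu)^{1/2}=o(1+\|z_n\|).
\end{equation}

(i) Let $z_{n_j}\rightharpoonup z$. This subsequence is bounded, so \eqref{feas} and \eqref{zero} give $z\in K$. For every $(u,w)\in\Gr M$ we then have $\ip p{z-u}\le0$, while $\ip v{z-u}\le0$ by \eqref{erg}. Hence $\ip w{z-u}\le0$, and $z\in S$ by \eqref{zero}. The last assertion follows because $x_{k+1}\in\dom A_m$.

(ii) By (i), it suffices to show that $\{z_n\}$ is bounded. Otherwise, along a subsequence, $\|z_n\|\to\infty$ and $z_n/\|z_n\|\to e$ with $\|e\|=1$. Dividing \eqref{erg} and \eqref{feas} by $\|z_n\|$ gives $\ip ve\le0$ for every pair $(u,w)\in\Gr M$, and $\ip{Cy}{e}\le0$ for every $y$. By \eqref{zero}, the latter implies $u+e\in K$, so $\ip pe\le0$. Thus $\ip we\le0$ for all $(u,w)\in\Gr M$. Using \eqref{zero} once more, we find $c+te\in S$ for all $c\in S$ and $t\ge0$. This contradicts the boundedness of $S$.
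\end{proof}

\begin{remark}
In finite dimension, the set of points at which a monotone operator has more than one value is Lebesgue null \cite{Z73}. Applied to $M^{-1}$, this shows that $b\in Mx$ has a unique solution for almost every $b\in\ran M$. For all these $b$, Theorem~\ref{noH2} with $B-b$ in place of $B$ gives convergence without (H2). For convex minimization, a bounded solution set was used in a similar way by Cabot \cite{C05} and Solodov \cite{S07}.
\end{remark}

\section{Hierarchical Minimization Problem}

We now consider the problem
\begin{equation}\label{opt}
\text{minimize }\ \Psi(x):=\sum_{i=1}^mf_i(x)+h(x)\qquad\text{subject to }\ x\in K:=\argmin g.
\end{equation}
The functions $f_i:\Hi\to(-\infty,+\infty]$ are proper, convex and lower semicontinuous. The functions $h,g:\Hi\to\R$ are convex with Lipschitz gradients, $L_g>0$ is a Lipschitz constant of $\nabla g$, and $\min g=0$. We assume that \eqref{opt} has a solution. With $A_i=\partial f_i$, $B=\nabla h$ and $C=\nabla g$, GFBP takes the following form.

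\begin{algorithm}\label{algmin}
\textit{Initialization}: Fix $x_1\in\Hi$ and positive sequences $\{\alpha_k\}$, $\{\beta_k\}$.\\
\textit{Iterative Step}: For $k\ge1$, set
\[
x_{k+1}:=\prox_{\alpha_kf_m}\circ\cdots\circ\prox_{\alpha_kf_1}\big(x_k-\alpha_k\nabla h(x_k)-\alpha_k\beta_k\nabla g(x_k)\big).
\]
\end{algorithm}

\begin{assumption}\label{Smin}
\leavevmode
\begin{itemize}
\item[(S1)] $K\cap\bigcap_{i=1}^m\inte\dom\partial f_i\ne\emptyset$.
\item[(S2)] $\sum_k\alpha_k\beta_k\big[g^*(p/\beta_k)-\sigma_K(p/\beta_k)\big]<\infty$ for every $p\in\ran N_K$.
\item[(S3)] $0<\liminf_k\alpha_k\beta_k\le\limsup_k\alpha_k\beta_k<2/L_g$.
\item[(S4)] $\{\alpha_k\}\in\ell^2\setminus\ell^1$.
\end{itemize}
\end{assumption}

The operator $\nabla g$ is $1/L_g$-cocoercive by the Baillon--Haddad theorem, and $\varphi_{\nabla g}(u,q)\le g(u)+g^*(q)$. So, as in \cite{NP}, Assumption~\ref{Smin} implies Assumption~\ref{H}. The maximally monotone operator $M$ is contained in the subdifferential of the sum of $\Psi$ and the indicator function of $K$. The two operators therefore coincide, and $S$ is the solution set of \eqref{opt}.

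\begin{theorem}\label{min}
Under Assumption~\ref{Smin}, the sequence $\{x_k\}$ generated by Algorithm~\ref{algmin} converges weakly to a solution of \eqref{opt}.
\end{theorem}
\begin{proof}
Let $\mm$ be a mean associated with $\nu_n:=\delta_{\tau_{n-1}}$, so that $\int x\,d\nu_n=x_n$. By Lemma~\ref{unsmooth}, it suffices to show that $Y(\R)\subset S$ for every kernel $\phi$.

Fix $c\in S$ and write $0=\nabla h(c)+\sum_iv_i+p$ with $v_i\in\partial f_i(c)$ and $p\in N_K(c)$. Consider the nonnegative, convex, lower semicontinuous functions
\begin{align*}
\Phi_0(y)&:=h(y)-h(c)-\ip{\nabla h(c)}{y-c}+|\ip p{y-c}|,\\
\Phi_i(y)&:=f_i(y)-f_i(c)-\ip{v_i}{y-c},\qquad i=1,\dots,m.
\end{align*}
On $[\tau_{k-1},\tau_k)$, put $y_0(t):=x_k$ and $y_i(t):=\psi_{i,k}$ for $i\ge1$. For $t<0$, let all these functions equal $c$. The subgradient inequality gives
\[
\Phi_0(x_k)+\sum_{i=1}^m\Phi_i(\psi_{i,k})\le G_k+|\ip p{x_k-c}|.
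\]
By Lemma~\ref{energy}(i), each $\Phi_i\circ y_i$ is therefore integrable, and $y_i(t)-x(t)\to0$ as $t\to+\infty$.

Put $X_i(t):=\int\phi(r)\,y_i(t+r)\,dr$. Then $X_i-X\to0$ at $+\infty$, so $Y(t)=\mm_s[X_i(s+t)]$. By Jensen's inequality,
\[
\Phi_i(X_i(s))\le\|\phi\|_\infty\int_s^\infty\Phi_i\circ y_i\to0\qquad(s\to+\infty).
\]
The sublevel sets of $\Phi_i$ are closed and convex, so $\Phi_i(Y(t))=0$ for $i=0,\dots,m$. Since $\Psi-\Psi(c)\le\sum_{i=0}^m\Phi_i$, we get $\Psi(Y(t))\le\Psi(c)$. Also $Y(t)\in\Omega\subset K$. Hence $Y(t)\in S$.
\end{proof}

\begin{remark}
For this problem, \cite{NP} gives weak convergence of \eqref{std}, and convergence of the iterates when one $f_i$ is strongly convex. Petrot and Nimana \cite{PN} proved convergence of the iterates of a closely related method for real-valued functions on $\R^n$. In infinite dimension, Noun and Peypouquet \cite{NoP} treated a single nonsmooth term, and Pischke \cite{Pi} treated the cyclic proximal method, without penalization, under a Lipschitz-type growth condition. Theorem~\ref{min} uses no compactness, no Lipschitz condition on the $f_i$, and no bound on the increments of $\{\beta_k\}$.
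\end{remark}

\section{Examples}

In this section Assumptions~\ref{ops} and~\ref{H} are in force. We say that a scheme \emph{fails} if it violates \eqref{F}, so that Theorem~\ref{main}(ii) applies to it.

\subsection{Arithmetic Means}
Let $\alpha_k=k^{-\gamma}$ with $1/2<\gamma\le1$, and consider $\frac1n\sum_{k\le n}x_k$. If $\gamma<1$, then $\mathrm{var}_n\le2n^{\gamma-1}\to0$, so these means converge weakly to $\bar x$. If $\gamma=1$, which is the choice made in the experiments of \cite{NP}, then $\tau_k-\log k$ converges and
\[
\Big|\frac1n\sum_{k\le n}e^{\ii\omega\tau_k}\Big|\to\Big|\int_0^1s^{\ii\omega}\,ds\Big|=\frac1{\sqrt{1+\omega^2}}.
\]
In this case the arithmetic means fail.

\subsection{Averages with Interruptions}
Let $E$ be a set of nonnegative integers with positive density. In \eqref{std}, keep only the indices $k$ with $\lfloor\tau_k\rfloor\in E$, and renormalize (for $n$ large). This scheme is dominated. As $j\to\infty$,
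\[
\sum_{k:\,\lfloor\tau_k\rfloor=j}\alpha_ke^{\ii\omega\tau_k}=e^{\ii\omega j}\int_0^1e^{\ii\omega s}\,ds+o(1).
\]
So \eqref{F} holds if and only if $\sum_{j\in E,\,j<N}e^{\ii\omega j}=o(N)$ for all $\omega\notin2\pi\mathbb Z$. The scheme fails when $E$ is the set of even integers.

Now let $E$ be the set of integers with an even binary digit sum, and put $\epsilon_j:=2\cdot\mathbf 1_E(j)-1$. Over any block $[q2^l,(q+1)2^l)$, the sum of $\epsilon_je^{\ii\omega j}$ has modulus $\prod_{r<l}|1-e^{\ii2^r\omega}|$. This classical product is $o(2^l)$, because $\max_s|1-e^{\ii s}|\,|1-e^{2\ii s}|<4$. Hence \eqref{F} holds, and the averages converge weakly to $\bar x$ in every Hilbert space, although the scheme is not slowly varying.

\subsection{Sparse Samples}
Let $s>0$, and let $k_j$ be the first index with $\tau_{k_j}\ge j^s$, so that $\tau_{k_j}-j^s\to0$. Consider $\frac1n\sum_{j\le n}x_{k_j}$. If $s$ is an integer, the scheme fails at $\omega=2\pi$. Otherwise $\{aj^s\}_j$ is uniformly distributed modulo $1$ for every $a\ne0$ \cite[Chapter 1]{KN}, which gives \eqref{F}. Under (b) or (c), these averages therefore converge weakly to $\bar x$. For $s>1$, this happens even though the gaps between the sampling times tend to infinity.

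\section{Conclusions}

In each of the three settings of Theorem~\ref{main}, an averaging scheme recovers a solution from the iterates of GFBP for all problems exactly when it does so for plane rotations. The Fitzpatrick condition and the square summability of the steps can be dropped for uniquely solvable problems in finite dimension, and averaging can be dropped for hierarchical minimization. One case is not settled here. We do not know whether \eqref{F} remains sufficient when (a), (b) and (c) all fail, which can happen only in infinite dimension.

\end{document}
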